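\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\def\ff{\mathbb{F}}
\def\fq{\mathbb{F}_q}
\def\fp{\mathbb{F}_p}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Periods of Non-singular Periodic Feedback Shift Registers\\ with a Linear Master}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a compositional feedback shift register the $n$ cells of a master register supply all $n$ feedback coefficients of a slave register. The Floquet analysis of such registers by Anantharaman and Sule requires the slave to be non-singular at every instant. This paper asks how long the period of a linear master can be under this requirement. Equivalently, it asks for the longest period of a linear recurring sequence of order $n$ which never vanishes. Over a fixed field $\fq$ which is not prime, the classical bound $O(q^{n/2})$ is attained up to a constant factor. Over a fixed field of odd prime order we prove that the answer is only $\exp(n^{1/2+o(1)})$: the period is at most $\exp(C\sqrt n\log^2 n)$, and a simple construction reaches $\exp(c\sqrt n)$. The upper bound holds for every periodic sequence of linear complexity at most $n$ which takes at most $d$ values in a finite field of characteristic greater than $d$, with $C$ depending only on $d$. As a consequence, the longest orbit of a non-singular Galois type compositional register with $2n$ cells over a fixed prime field $\fp$ has length $p^{(1+o(1))n}$.
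\end{abstract}

Category : cs.SY, math.DS, math.NT

\section{Introduction}
\label{sec:intro}
Designers of stream ciphers and spreading codes often let one feedback shift register (FSR) control another, in the hope that the periods of the two will multiply. Anantharaman and Sule \cite{AS} studied a device of this kind, the \emph{compositional} or \emph{periodic} FSR (PFSR), in which the state of a master register is the vector of feedback coefficients of a slave register. If the master has period $N$, the slave is a linear system $x(k+1)=A(k)x(k)$ with $A(k+N)=A(k)$. They showed that all its solutions are periodic exactly when every $A(k)$ is non-singular. When moreover $N$ is prime and a Floquet transform exists, they proved that initial conditions outside an explicit subspace have orbit length $\mathrm{lcm}(T,N)$, where $T$ is an orbit length of a shift invariant system.

No orbit of a slave with $n$ cells over $\fq$ is longer than $N(q^n-1)$, so the gain over a single linear FSR is at most the factor $N$. A linear master with $n$ cells can have period $q^n-1$. The purpose of this paper is to find how much of that period is compatible with non-singularity. The answer depends sharply on whether $q$ is prime.

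\subsection{Compositional registers with a linear master}
Let $x(k),y(k)\in\fq^n$ be the states of the slave and the master. We use the two state equations of \cite[Section 1.1]{AS}, with a linear master whose constant coefficients are $\alpha_1,\dots,\alpha_n\in\fq$. The \emph{Fibonacci type} PFSR is
\begin{equation}
\label{eq:fib}
\begin{aligned}
x_i(k+1)&=x_{i+1}(k)\quad(i<n), &\qquad x_n(k+1)&=\textstyle\sum_{i=1}^n y_i(k)x_i(k),\\
y_i(k+1)&=y_{i+1}(k)\quad(i<n), & y_n(k+1)&=\textstyle\sum_{i=1}^n\alpha_i y_{n+1-i}(k).
\end{aligned}
\end{equation}
With the convention $x_{n+1}=y_{n+1}=0$, the \emph{Galois type} PFSR is
\begin{equation}
\label{eq:gal}
x_i(k+1)=y_i(k)x_1(k)+x_{i+1}(k),\qquad y_i(k+1)=\alpha_iy_1(k)+y_{i+1}(k)\qquad(1\le i\le n).
\end{equation}
The master is always started on a periodic orbit, and $N$ denotes its least period. The PFSR is \emph{non-singular} if the transition matrix $A(k)$ of the slave is invertible for every $k$. We have $\det A(k)=\pm y_1(k)$ for \eqref{eq:fib} and $\det A(k)=\pm y_n(k)$ for \eqref{eq:gal}. Thus one cell of the master must produce a \emph{zero-free} sequence, that is, a sequence with no zero term.

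\subsection{Background of zero-free recurring sequences}
The \emph{linear complexity} of a sequence is the least order of a homogeneous linear recurrence with constant coefficients which it satisfies. The study of the values taken by such a sequence goes back at least to Hall \cite{Hall}; see \cite[Chapter 8]{LN}. The classical character sum estimate shows that a zero-free sequence of linear complexity $n$ over $\fq$ has period at most $(q-1)q^{n/2}$. We know of no earlier bound with a smaller exponent which holds for all recurrences. Sum-product estimates such as \cite{BC} reach periods $q^{\varepsilon n}$ for irreducible recurrences, under conditions on subfields.

Our argument is closer to two other lines of work. The first concerns sets with no unique sum. If $u$ is zero-free over $\ff_3$ then $u_k^2=1$, so the products of pairs of characteristic roots of $u$ must coincide often enough to cancel. Bedert \cite{Bedert} proved a superlogarithmic lower bound for the size of a non-empty subset of $\zz/N\zz$, $N$ prime, in which no sum of two elements is uniquely represented. Cao and Yuan \cite{CY} improved it. Hou and Yang \cite{HY} obtained the order $(\log N/\log\log N)^2$, as did He (see the account in \cite{RRT}), and the preprint \cite{RRT} reaches $(\log N)^2$. The case of our problem with $q=3$ and $N$ prime is very close to these results, and we claim nothing new for it. They do not settle the general case, for two reasons. Over $\fp$ the identity $u_k^{p-1}=1$ gives coincidences among products of $p-1$ roots instead of two. Also, bounds for unique sums in a group of composite order are governed by the least prime factor of the order, so they do not bound a composite period.

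The second line concerns Boolean functions on $\ff_2^m$ with $s$ non-zero real Fourier coefficients. Tsang, Wong, Xie and Zhang \cite{TWXZ} showed that such a function is constant on an affine subspace of codimension $O(\sqrt s)$. Sanyal \cite{Sanyal} deduced that its spectrum spans a space of dimension $O(\sqrt s\log s)$. Mande and Sanyal \cite{MS} showed that a constant fraction of the characters merge modulo a random sample of $O(\sqrt s)$ of them.

We use the sampling idea of \cite{MS} in section \ref{sec:sampling} and the averaging argument of \cite{Sanyal} in section \ref{sec:periods}. The plan of section \ref{sec:decimation} (sample, merge along shallow forests, and bound a determinant) is also the plan of \cite{HY} for sums of two elements. The main new step is to show that a sample of size $O(\sqrt s)$ suffices for coincidences among products of any fixed number of roots. The lattice construction of section \ref{sec:decimation} then allows arbitrary periods.

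\subsection{Formulation of the problem}
\begin{problem}
Determine the largest period $N_q(n)$ of the master in a non-singular PFSR \eqref{eq:fib} or \eqref{eq:gal} over $\fq$.
\end{problem}
The two types give the same number. For fixed $q$ and $n\to\infty$ we prove that
\begin{equation}
\label{eq:answer}
N_q(n)=
\begin{cases}
1 & \text{if } q=2,\\
\exp\big(n^{1/2+o(1)}\big) & \text{if $q$ is an odd prime},\\
\Theta\big(q^{n/2}\big) & \text{if $q$ is not prime}.
\end{cases}
\end{equation}
The main result is the upper bound in the middle line. It says that over a fixed prime field every periodic sequence of linear complexity at most $n$ and least period greater than $\exp(C\sqrt n\log^2n)$ contains a zero. Nothing is assumed about the factorization of the characteristic polynomial or of the period.

The paper is arranged as follows. Section \ref{sec:nonsing} reduces the problem to sequences and proves the elementary parts of \eqref{eq:answer}. Section \ref{sec:sampling} proves the sampling lemma. Section \ref{sec:decimation} uses it to show that a sum of geometric sequences with few values is constant along a progression with small common difference. Section \ref{sec:periods} deduces the bounds on periods and orbit lengths, and section \ref{sec:examples} gives two examples.

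Throughout, $p$ is the characteristic of $\fq$, $K$ is an algebraic closure of $\fq$, and logarithms are natural. Sequences are indexed by $k\ge0$ and multiplied term by term, and periodic means purely periodic. We often use the fact that the \emph{geometric sequences} $(\lambda^k)_k$, $\lambda\in K^*$, are linearly independent over $K$.

\section{Non-singularity of PFSRs and zero-free sequences}
\label{sec:nonsing}
We first remove the slave from the problem.

\begin{proposition}
\label{prop:reduction}
For either type, a non-singular PFSR with $n$ master cells and master period $N$ exists over $\fq$ iff there is a zero-free periodic sequence over $\fq$ with least period $N$ and linear complexity at most $n$.
\end{proposition}
\begin{proof}
Given the PFSR, put $u_k=y_1(k)$. By the Cayley--Hamilton theorem $u$ has linear complexity at most $n$. It is zero-free; for the Galois type this follows from $\alpha_nu_k=y_n(k+1)\ne0$. The other cells are recovered from $u$ by
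\begin{equation}
\label{eq:recover}
y_{i+1}(k)=y_i(k+1)\quad\text{(Fibonacci)},\qquad y_{i+1}(k)=y_i(k+1)-\alpha_iu_k\quad\text{(Galois)}.
\end{equation}
Hence $u$ and $y$ have the same least period.

Conversely let $u$ be given. Its minimal polynomial divides $t^N-1$ and so has a non-zero constant term. Multiplying it by a power of $t-1$ gives a recurrence $u_{k+n}=\sum_{i=1}^n\alpha_iu_{k+n-i}$ with $\alpha_n\neq0$. Put $y_1(k)=u_k$ and define $y_2,\dots,y_n$ by \eqref{eq:recover}. The state equation of the last cell is exactly the recurrence, so $y$ is a periodic orbit of the master. The PFSR is non-singular because $y_1(k)=u_k\neq0$ in the Fibonacci case and $y_n(k+1)=\alpha_nu_k\ne0$ in the Galois case.
\end{proof}

The only zero-free binary sequence is constant, so $N_2(n)=1$.

\subsection{Fields which are not prime}
The upper bound in the next theorem is the classical one. We include its proof for completeness.

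\begin{theorem}
\label{thm:nonprime}
If $q$ is not prime and $n\ge3$, then $q^{\lfloor (n-1)/2\rfloor}-1\le N_q(n)\le(q-1)q^{n/2}$.
\end{theorem}
\begin{proof}
Let $u$ be zero-free with least period $N$ and linear complexity at most $n$. The $\fq$-span $\mathcal L$ of its shifts has at most $q^n$ elements. For a non-trivial additive character $\chi$ and $v\in\mathcal L$ put $W_\chi(v)=\sum_{k<N}\chi(v_k)$. For $0\le k<k'<N$ the functional $v\mapsto v_k-v_{k'}$ is non-zero on $\mathcal L$, so $\sum_{v}|W_\chi(v)|^2=N|\mathcal L|$. The $N$ distinct shifts of $u$ have the same value of $W_\chi$, whence $|W_\chi(u)|\le q^{n/2}$. Counting the zeros of $u$ gives $0=N+\sum_{\chi\ne1}W_\chi(u)$, and the upper bound follows.

For the lower bound let $m=\lfloor(n-1)/2\rfloor$, let $\gamma$ generate $\ff_{q^m}^*$, and put $v_k=\sum_{i<m}\gamma^{q^ik}\in\fq$. Choose $\theta\in\fq$ with non-zero trace to $\fp$ and put
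\[
u_k=v_k^p-v_k+\theta .
\]
Every $u_k$ has the same trace as $\theta$, so $u$ is zero-free. Since $q>p$, the $2m+1$ exponents $0$, $q^i$, $pq^i$ $(0\le i<m)$ are distinct modulo $q^m-1$. Hence $u$ is a combination, with non-zero coefficients, of $2m+1$ distinct geometric sequences whose ratios are powers of $\gamma$ and include $\gamma$. It has linear complexity $2m+1\le n$ and least period $q^m-1$.
\end{proof}

\subsection{A construction over prime fields}
Over $\fp$ the above sequence is constant, because $v_k^p=v_k$. We can use a square instead, at the price of a quadratic number of cells.

\begin{proposition}
\label{prop:square}
Let $p$ be an odd prime and $m\ge1$. There is a zero-free sequence over $\fp$ with least period $(p^m-1)/2$ and linear complexity at most $m(m+1)/2+1$.
\end{proposition}
\begin{proof}
Let $\gamma$ generate $\ff_{p^m}^*$, let $\nu\in\fp$ be a non-square, and put $u_k=\Tr(\gamma^k)^2-\nu$, where $\Tr$ is the trace to $\fp$. This sequence is zero-free. Each of its shifts is a constant plus a quadratic form in the $m$ coordinates of $\gamma^k$, which bounds the linear complexity. An integer $h$ is a period iff every $\xi\in\ff_{p^m}$ satisfies $\Tr((\gamma^h-1)\xi)=0$ or $\Tr((\gamma^h+1)\xi)=0$. A vector space is not the union of two proper subspaces, so this holds iff $\gamma^h=\pm1$.
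\end{proof}

The next three sections show that no construction does much better.

\section{Sampling of coincidences}
\label{sec:sampling}
Suppose that among $\ell$ elements of an abelian group there are many relations $a_1\cdots a_j=b_1\cdots b_j$. If all the terms of a relation except one on each side lie in a set $R$, the two remaining terms become equal modulo the group generated by $R$. We want a set $R$ of size $O(\sqrt\ell)$ for which this happens to a constant fraction of the elements. With about $\ell^j$ relations, a random set of this size has the right expected number of successes. The difficulty is that the successes might be concentrated on a few elements. The first lemma tells us which term to leave out in order to prevent this. It uses the standard uncrossing technique, and resembles the existence of pendent pairs for symmetric submodular functions \cite{Queyranne}.

Let $V=\{1,\dots,2j\}$. For $X\subseteq V$ put
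\[
\delta(X)=|X\cap\{1,\dots,j\}|-|X\cap\{j+1,\dots,2j\}| .
\]

\begin{lemma}
\label{lem:uncross}
Let $L$ and $\tau\ge0$ be real numbers, and let $g$ be a real function on the subsets of $V$ such that
\begin{enumerate}
\item[(i)] $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)+\tau$ for all $X,Y$;
\item[(ii)] $g(X)\ge L$ whenever $\delta(X)\ne0$.
\end{enumerate}
Then there is $b\in\{j+1,\dots,2j\}$ such that $g(X)\ge L-j\tau$ for every $X$ with $1\in X$ and $b\notin X$.
\end{lemma}
\begin{proof}
Call $X$ \emph{low} if $g(X)<L-j\tau$. We claim that $\delta$ vanishes on every intersection of low sets. This is true for the intersection of the empty family, which is $V$. If the claim fails, choose low sets $X_1,\dots,X_r$ with $m=\delta(X_1\cap\dots\cap X_r)\ne0$ and $r\geq1$ as small as possible.

For $J\subseteq\{1,\dots,r\}$ let $E_J$ be the set of points which lie in $X_i$ exactly for $i\in J$. Expand its indicator function $\prod_{i\in J}1_{X_i}\prod_{i\notin J}(1-1_{X_i})$. By the minimality of $r$, only the intersection of all $r$ sets contributes to $\delta$, so
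\[
\delta(E_J)=(-1)^{r-|J|}m .
\]
In particular the $2^r$ disjoint sets $E_J$ are non-empty. Thus $2^r\le2j$ and $r\le j$. For $1\le h\le r$ let $Y_h$ be the set of points lying in at least $h$ of the $X_i$. Then
\[
\delta(Y_h)=m\sum_{i=h}^r(-1)^{r-i}\binom ri=(-1)^{r-h}\binom{r-1}{h-1}m\ne0 ,
\]
so $g(Y_h)\ge L$ by (ii).

Replacing two sets by their union and their intersection sorts their two indicator values at every point. Bubble sort uses a fixed list of $\binom r2$ such steps, and it turns $(X_1,\dots,X_r)$ into $(Y_1,\dots,Y_r)$. By (i),
\[
rL\le\sum_hg(Y_h)\le\sum_ig(X_i)+\binom r2\tau<rL-rj\tau+\binom r2\tau\le rL .
\]
This contradiction proves the claim.

The intersection of all low sets containing $1$ contains $1$ and has $\delta=0$. Hence it contains some $b>j$, and this $b$ has the required property.
\end{proof}

\begin{lemma}
\label{lem:sample}
For each integer $j\ge1$ and real $D\ge1$ there is $c\in(0,1)$ with the following property. Let $\Omega$ be a set of $\ell$ elements and let $\omega$ be a random element of $\Omega^{2j}$. Suppose that each of $(\omega_1,\dots,\omega_j)$ and $(\omega_{j+1},\dots,\omega_{2j})$ takes every value with probability at most $D\ell^{-j}$. Then there are an index $b>j$ and sets $\Omega_0,\Omega_1\subseteq\Omega$ with
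\begin{equation}
\label{eq:sizes}
|\Omega_0|\le c^{-1}\sqrt\ell,\qquad|\Omega_1|\ge c\ell,
\end{equation}
such that for each $a\in\Omega_1$ some tuple $\omega$ of positive probability has $\omega_1=a$ and $\omega_i\in\Omega_0$ for all $i\notin\{1,b\}$.
\end{lemma}
\begin{proof}
We consider only tuples of positive probability. For $X\subseteq V$ let $P_X(\omega)$ be the probability that an independent copy of the random tuple agrees with $\omega$ on $X$. Put
\[
g_\omega(X)=-\log P_X(\omega)-\tfrac12|X|\log\ell .
\]
If $\delta(X)\ne0$, one half of $V$ contains at least $(|X|+1)/2$ elements of $X$, so $P_X(\omega)\le D\ell^{-(|X|+1)/2}$. Hence $g_\omega$ satisfies (ii) of lemma \ref{lem:uncross} with $L=\frac12\log\ell-\log D$.

For fixed $X,Y$ we have
\[
\ee\,\frac{P_XP_Y}{P_{X\cup Y}P_{X\cap Y}}=\sum\frac{P_XP_Y}{P_{X\cap Y}}\le1 .
\]
Here the sum runs over the possible restrictions of $\omega$ to $X\cup Y$, and those with a given restriction to $X\cap Y$ contribute at most $P_{X\cap Y}$ in total. Put $\tau=\log(2\cdot16^j)$. By Markov's inequality and a union bound over the $16^j$ pairs $X,Y$, the function $g_\omega$ satisfies (i) with probability at least $1/2$. Lemma \ref{lem:uncross} and the pigeonhole principle give a fixed $b>j$ and a set $\mathcal E$ of tuples, of probability at least $1/(2j)$, such that
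\begin{equation}
\label{eq:spread}
P_{X\cup\{1\}}(\omega)\le De^{j\tau}\ell^{-1-|X|/2}\qquad\text{for all }\omega\in\mathcal E\text{ and }X\subseteq U:=V\setminus\{1,b\}.
\end{equation}

For each $i\in U$ choose a random set $R_i\subseteq\Omega$ by including each element with probability $\ell^{-1/2}$, all choices being independent. From now on expectations refer to these choices. Let $I(\omega)$ be $1$ if $\omega_i\in R_i$ for all $i\in U$, and $0$ otherwise. For $a\in\Omega$ put
\[
Z_a=\ell^{|U|/2}\sum_{\omega\in\mathcal E,\ \omega_1=a}P_V(\omega)I(\omega),\qquad
\mu_a=\ee Z_a=\sum_{\omega\in\mathcal E,\ \omega_1=a}P_V(\omega).
\]
If $X$ is the set of indices in $U$ at which $\omega$ and $\omega'$ agree, then $\ee[I(\omega)I(\omega')]=\ell^{-|U|+|X|/2}$. So \eqref{eq:spread} gives
\[
\ee Z_a^2\le\sum_{\omega\in\mathcal E,\ \omega_1=a}P_V(\omega)\sum_{X\subseteq U}\ell^{|X|/2}P_{X\cup\{1\}}(\omega)\le\frac{D'\mu_a}{\ell},\qquad D'=4^jDe^{j\tau}.
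\]
By the Cauchy--Schwarz inequality, $Z_a>0$ with probability at least $\mu_a\ell/D'$.

Let $\Omega_0=\bigcup_{i\in U}R_i$, $\Omega_1=\{a:Z_a>0\}$ and $\varepsilon=1/(4jD')$. Then $\ee|\Omega_1|\ge2\varepsilon\ell$ and $\ee|\Omega_0|\le2j\sqrt\ell$. Hence some choice of the sets $R_i$ has
\[
|\Omega_1|-\frac{\varepsilon\sqrt\ell}{2j}\,|\Omega_0|\ge\varepsilon\ell .
\]
As $|\Omega_1|\le\ell$, this choice satisfies \eqref{eq:sizes} with $c=\varepsilon/(2j)$.
\end{proof}

We now put the lemma in the form in which it will be used. A \emph{$d$-set} is a set of $d$ distinct elements.

\begin{proposition}
\label{prop:merge}
For each $d\ge2$ there are $c\in(0,1)$ and $\ell_0\ge d$ with the following property. Let $\Omega$ have $\ell>\ell_0$ elements. Let $\Gamma$ be a simple graph whose vertices are the multisets of at most $d$ elements of $\Omega$, and in which no $d$-set is isolated. Then there are $\Omega_0,\Omega_1\subseteq\Omega$ satisfying \eqref{eq:sizes} such that for each $a\in\Omega_1$ there are $a'\in\Omega$ and two $d$-sets $T,T'$ at distance at most $2$ in $\Gamma$ with
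\[
a\in T\setminus T',\qquad a'\in T'\setminus T,\qquad T\triangle T'\subseteq\Omega_0\cup\{a,a'\}.
\]
\end{proposition}
\begin{proof}
Call a vertex \emph{degenerate} if it is not a $d$-set. There are $\binom{\ell+d}d-\binom\ell d$ degenerate vertices. Choose $\ell_0$ so that this number is at most $\frac12\binom\ell d$ for $\ell>\ell_0$.

Take a maximal matching of the $d$-sets in which partners are at distance at most $2$ in $\Gamma$. Let $m$ be the number of matched $d$-sets. Two unmatched $d$-sets are not adjacent and have no common neighbour. Choosing a neighbour of each therefore maps the unmatched $d$-sets injectively to the matched or degenerate vertices. Thus $\binom\ell d-m\le m+\frac12\binom\ell d$, and $m\ge\frac14\binom\ell d\ge\frac14(\ell/d)^d$.

Write $T'$ for the partner of $T$. For some $j\in\{1,\dots,d\}$ at least $m/d$ matched sets have $|T\setminus T'|=j$. Choose $T$ uniformly among the matched sets with this property. Then $T'$ has the same distribution as $T$. Let $\omega$ list first $T\setminus T'$ and then $T'\setminus T$, each according to a fixed ordering of $\Omega$. At most $\ell^{d-j}$ of the $d$-sets contain $j$ given elements, so lemma \ref{lem:sample} applies with $D=4d^{d+1}$. It gives the conclusion with $a'=\omega_b$. We take for $c$ the least of the constants obtained for $j=1,\dots,d$.
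\end{proof}

\section{Constant decimations of sequences with few values}
\label{sec:decimation}
The ring of sequences has zero divisors, and this is why a non-constant sequence can satisfy a polynomial equation. We shall pass to a decimation $(z_{Mk})_k$ on which the sequence behaves like a Laurent polynomial.

\subsection{Frames}
Fix a finite set $S\subset K^*$ and a real number $Q\ge1$. For $w\in\zz^S$ put $\pi(w)=\prod_{\lambda\in S}\lambda^{w_\lambda}$. For $R\subseteq S$ we regard $\zz^R$ as a subgroup of $\zz^S$. For a subgroup $\Lambda$ of $\zz^S$, let $\det\Lambda$ be the square root of the Gram determinant of a basis, with $\det\{0\}=1$. The Gram determinant is a positive integer, so $\det\Lambda\ge1$.

\begin{definition}
A \textbf{frame} is a triple $(R,\Lambda,M)$, where $R\subseteq S$, $\Lambda$ is a subgroup of $\zz^R$ with $\zz^R/\Lambda$ torsion-free, and $M$ is a positive integer, such that
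\[
\pi(w)^M=1\ \text{ for all }w\in\Lambda,\qquad M\det\Lambda\le Q^{\rank\Lambda}.
\]
It is \textbf{closed} if $\Lambda$ contains every $w\in\zz^R$ with $\|w\|_1\le Q$ and $\pi(w)^M=1$.
\end{definition}

The triple $(\emptyset,\{0\},1)$ is a frame, and a frame remains a frame when $R$ is enlarged. Every frame satisfies
\begin{equation}
\label{eq:Mbound}
M\le Q^{|R|}.
\end{equation}

\begin{lemma}
\label{lem:close}
For every frame $(R,\Lambda,M)$ there is a closed frame $(R,\Lambda',M')$ such that $M$ divides $M'$.
\end{lemma}
\begin{proof}
Suppose that $w\in\zz^R\setminus\Lambda$ has $\|w\|_1\le Q$ and $\pi(w)^M=1$. As $\zz^R/\Lambda$ is torsion-free, $w$ is not in the real span of $\Lambda$. Let $\Lambda'$ consist of the points of $\zz^R$ in the real span of $\Lambda$ and $w$. Let $h$ be the index of $\Lambda+\zz w$ in $\Lambda'$, and put $M'=hM$. Then $\zz^R/\Lambda'$ is torsion-free. Since $h\Lambda'\subseteq\Lambda+\zz w$, we have $\pi(w')^{M'}=1$ for all $w'\in\Lambda'$. Also
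\[
M'\det\Lambda'=M\det(\Lambda+\zz w)\le M\|w\|_2\det\Lambda\le Q^{\rank\Lambda'} .
\]
Thus $(R,\Lambda',M')$ is a frame whose lattice has larger rank. After at most $|R|$ such steps the frame is closed.
\end{proof}

Given a frame, define the \emph{length} of $\gamma\in K^*$ by
\[
|\gamma|=\min\{\|w\|_1:\ w\in\zz^R,\ \pi(w)^M=\gamma^M\},
\]
with $|\gamma|=\infty$ if there is no such $w$. The length depends only on $\gamma^M$. It satisfies $|\gamma^{-1}|=|\gamma|$ and $|\gamma\gamma'|\le|\gamma|+|\gamma'|$, and the elements of $R$ have length at most $1$. Lengths do not increase when $R$ is enlarged or $M$ is replaced by a multiple. A sequence has \emph{height at most $H$} if it is a $K$-linear combination of sequences $(\gamma^{Mk})_k$ with $|\gamma|\le H$.

\begin{lemma}
\label{lem:domain}
If the frame is closed and $2dH\le Q$, then a product of $d$ non-zero sequences of height at most $H$ is not the zero sequence.
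\end{lemma}
\begin{proof}
The group algebra $K[\zz^R/\Lambda]$ is a ring of Laurent polynomials, so it has no zero divisors. The rule $w+\Lambda\mapsto(\pi(w)^{Mk})_k$ defines a homomorphism from it to the algebra of sequences. Each of the $d$ factors is the image of a non-zero element supported on cosets $w+\Lambda$ with $\|w\|_1\le H$. The product of these elements is non-zero and is supported on cosets $w+\Lambda$ with $\|w\|_1\le dH$. Since the frame is closed and $2dH\le Q$, distinct cosets of this kind have distinct values of $\pi(w)^M$. The image of the product is therefore a non-trivial combination of distinct geometric sequences.
\end{proof}

\subsection{Existence of a constant decimation}

\begin{theorem}
\label{thm:decimation}
For each $d\ge2$ there is a constant $C'_d$ with the following property. Let $p>d$, let $S\subset K^*$ have $s\ge1$ elements, and let $z_k=\sum_{\lambda\in S}a_\lambda\lambda^k$ with $a_\lambda\in K$. If $z$ takes at most $d$ values, then $(z_{Mk})_k$ is constant for some positive integer
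\[
M\le\exp\big(C'_d\sqrt s\,\log 2s\big).
\]
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_d$ list the values of $z$, with repetitions if necessary, and put $F(t)=\prod_{h=1}^d(t-v_h)$. Let $c$ and $\ell_0$ be as in proposition \ref{prop:merge}, and put
\[
i_0=\lceil(2/c)\log s\rceil,\qquad H_i=(7d)^i,\qquad Q=2d(H_{i_0}+1).
\]
At stage $i=0,1,\dots$ we have a frame $(R,\Lambda,M)$ and a family $\Omega$ of disjoint subsets of $S$, called \emph{blocks}. Each block $B$ has a \emph{centre} $\beta_B\in B$. With $z^B_k=\sum_{\lambda\in B}a_\lambda\lambda^{Mk}$, the following conditions hold.
\begin{enumerate}
\item[(a)] $z_{Mk}=\sum_{B\in\Omega}z^B_k$ for all $k$.
\item[(b)] $|\lambda/\beta_B|\le H_i$ for all $B\in\Omega$ and $\lambda\in B$.
\item[(c)] There are at most $(1-c/2)^is$ blocks.
\end{enumerate}
These conditions are preserved when $R$ is enlarged or $M$ is replaced by a multiple. At stage $0$ we take the frame $(\emptyset,\{0\},1)$ and the one-element subsets of $S$.

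At stage $i$ we first close the frame by lemma \ref{lem:close}, and then delete every block for which $z^B$ is the zero sequence. Let $\ell$ be the number of remaining blocks. If $\ell\le\ell_0$ we stop. By (c) this happens at stage $i_0$ at the latest. If $\ell>\ell_0$ we pass to stage $i+1$ in two steps.

\textbf{Step 1:} \emph{Finding coincidences.} For a multiset $T$ of at most $d$ blocks put $z^T=\prod_{B\in T}z^B$ and $\beta_T=\prod_{B\in T}\beta_B$, empty products being $1$. By (b), $z^T$ is a combination of sequences $(\gamma^{Mk})_k$ with $|\gamma/\beta_T|\le dH_i$. Substituting (a) in $F(z_{Mk})=0$ and expanding gives
\begin{equation}
\label{eq:expand}
\sum_T\kappa_Tz^T=0,
\end{equation}
where $\kappa_T\in K$, and $\kappa_T=d!$ when $T$ is a $d$-set. This coefficient is non-zero because $p>d$.

Let $T$ be a $d$-set. For each $B\in T$ the sequence $(\beta_B^{-Mk}z^B_k)_k$ is non-zero and has height at most $H_i$. So $z^T\ne0$ by lemma \ref{lem:domain}. Take a geometric sequence which occurs in $z^T$ with a non-zero coefficient. By \eqref{eq:expand} it also occurs in $z^{T'}$ for some multiset $T'\ne T$. Therefore
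\begin{equation}
\label{eq:adjacent}
|\beta_T/\beta_{T'}|\le2dH_i .
\end{equation}
Let $\Gamma$ be the graph in which distinct multisets $T,T'$ are adjacent when \eqref{eq:adjacent} holds. We have shown that no $d$-set is isolated in $\Gamma$.

\textbf{Step 2:} \emph{Merging blocks.} Take $\Omega_0,\Omega_1$ from proposition \ref{prop:merge}, and add the centres of the blocks in $\Omega_0$ to $R$. For $B\in\Omega_1$ the proposition gives a block $B'\ne B$ and $d$-sets $T,T'$ with $|\beta_T/\beta_{T'}|\le4dH_i$. The blocks common to $T$ and $T'$ cancel in this quotient. So it is the product of $\beta_B/\beta_{B'}$ and at most $2d-2$ elements of $R$ or their inverses. Hence
\[
|\beta_B/\beta_{B'}|\le4dH_i+2d\le6dH_i .
\]
Consider the graph formed by these edges $\{B,B'\}$. It has at least $c\ell$ vertices, none of them isolated. Colour a spanning tree of each component properly with two colours. Then every vertex has a neighbour of the other colour. Merge each block of the more frequent colour (either colour in case of a tie) into such a neighbour, which keeps its centre. This preserves (a) and removes at least $c\ell/2$ blocks. Since $H_i+6dH_i\le H_{i+1}$, conditions (b) and (c) hold for stage $i+1$.

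When the process stops, add the at most $\ell_0$ remaining centres to $R$ and close the frame once more. By (a) and (b), each of the $d$ sequences $(z_{Mk}-v_h)_k$ now has height at most $H_{i_0}+1$. Their product is zero. By lemma \ref{lem:domain} one of them is zero, so $(z_{Mk})_k$ is constant. Finally,
\[
|R|\le\ell_0+c^{-1}\sqrt s\sum_{i\ge0}(1-c/2)^{i/2}=O_d(\sqrt s),\qquad\log Q=O_d(\log2s),
\]
and the bound on $M$ follows from \eqref{eq:Mbound}.
\end{proof}

\section{Periods and orbit lengths}
\label{sec:periods}
A constant decimation does not by itself bound a composite period. We therefore apply theorem \ref{thm:decimation} repeatedly, each time to a residue class on which many characteristic roots are present. The choice of this class follows the averaging argument of Sanyal \cite{Sanyal}. Repeated roots are allowed.

\begin{theorem}
\label{thm:main}
For each $d\ge2$ there is a constant $C_d$ with the following property. Let $\fq$ have characteristic $p>d$ and let $n\ge2$. If a periodic sequence $u$ over $\fq$ has linear complexity at most $n$ and takes at most $d$ values, then its least period $N$ satisfies
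\[
N\le\exp\big(C_d\sqrt n\,\log^2n\big).
\]
If $N$ is prime, then $N\le\exp(C_d\sqrt n\,\log n)$.
\end{theorem}
\begin{proof}
We may assume $u\ne0$. Let $\sigma$ be the shift operator and let $f(t)=\prod_\lambda(t-\lambda)^{m_\lambda}$ be the minimal polynomial of $u$, factored over $K$. It divides $t^N-1$. The primary decomposition gives $u=\sum_\lambda u^{(\lambda)}$, where $(\sigma-\lambda)^{m_\lambda}u^{(\lambda)}=0$. The sequences $u^{(\lambda)}$ are non-zero, linearly independent and $N$-periodic. Let $M_0$ be the least of $1,p,p^2,\dots$ which is at least every $m_\lambda$. Since $(\sigma-\lambda)^{M_0}=\sigma^{M_0}-\lambda^{M_0}$, every multiple $M$ of $M_0$ satisfies
\begin{equation}
\label{eq:decimate}
u_{r+Mk}=\sum_\lambda u^{(\lambda)}_r\lambda^{Mk}\qquad(r,k\ge0).
\end{equation}

\textbf{Step 1:} \emph{$M_0\le dn^2$.} This is clear if $M_0=1$. Since $M_0\le pn$, it is also clear if $p\le n$. Suppose that $p>n$ and that $f$ has a repeated root. Then $M_0=p$, and $u^{(\lambda)}_k$ is $\lambda^k$ times a polynomial in $k$ of degree less than $n$. Let $h$ be the least common multiple of the orders of the roots. The polynomial $t^h-1$ has no repeated root, so $h$ is not a period of $u$. Hence $k\mapsto u_{r+hk}$ is non-constant for some $r$. It is a polynomial function on $\fp$ of degree less than $n$, so it takes at least $p/n$ values. Thus $M_0=p\le dn$.

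\textbf{Step 2:} \emph{Reducing the number of roots.} For a multiple $M$ of $M_0$ let $\Theta(M)$ be the set of values $\lambda^M$ different from $1$, and let $\ell(M)$ be its size. Suppose that $\ell=\ell(M)>0$. For $\theta\in\Theta(M)$ put
\[
v^{(\theta)}=\sum_{\lambda^M=\theta}u^{(\lambda)},\qquad n_\theta=\sum_{\lambda^M=\theta}m_\lambda .
\]
The sequence $v^{(\theta)}$ is non-zero, periodic, and satisfies a recurrence of order $n_\theta$. So it has no $n_\theta$ consecutive zeros, and $v^{(\theta)}_r\ne0$ for at least a fraction $1/n_\theta$ of the residues $r$ modulo $N$. By averaging there is an $r$ for which $S=\{\theta\in\Theta(M):v^{(\theta)}_r\ne0\}$ has size
\[
s\ge\sum_{\theta\in\Theta(M)}\frac1{n_\theta}\ge\frac{\ell^2}n .
\]
The last step uses the Cauchy--Schwarz inequality and $\sum_\theta n_\theta\le n$.

By \eqref{eq:decimate}, the sequence $z_k=\sum_{\theta\in S}v^{(\theta)}_r\theta^k$ differs from $u_{r+Mk}$ by a constant. Hence it takes at most $d$ values. Theorem \ref{thm:decimation} gives $M'$ such that $(z_{M'k})_k$ is constant and $\log M'\le C'_d\sqrt s\log2n$. By the independence of geometric sequences, for each $\theta\in S$ either $\theta^{M'}=1$, or another element of $S$ has the same $M'$-th power. Consequently
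\[
\Delta:=\ell(M)-\ell(MM')\ge s/2 .
\]
Since $\sqrt s=s/\sqrt s\le2\Delta\sqrt n/\ell$, we obtain
\begin{equation}
\label{eq:cost}
\log M'\le2C'_d\sqrt n\,\log(2n)\,\frac\Delta\ell\le2C'_d\sqrt n\,\log(2n)\sum_{\ell(MM')<i\le\ell(M)}\frac1i .
\end{equation}

\textbf{Step 3:} \emph{Iteration.} Start with $M=M_0$ and replace $M$ by $MM'$ until $\ell(M)=0$. By \eqref{eq:decimate} the final $M$ is a period of $u$. The ranges of summation in \eqref{eq:cost} for the successive steps are disjoint subsets of $\{1,\dots,n\}$. Therefore
\[
\log N\le\log(dn^2)+2C'_d\sqrt n\,\log(2n)\,(1+\log n),
\]
which proves the first bound.

Now let $N$ be prime. If $N=p$, then $f=(t-1)^m$ with $2\le m\le p$, so $N=M_0\le dn^2$. Otherwise $f$ has simple roots and theorem \ref{thm:decimation} applies to $u$ itself. The resulting $M$ is a multiple of $N$, since otherwise $Mk$ would run through all residues modulo $N$ and $u$ would be constant. So $N\le M\le\exp(C'_d\sqrt n\log2n)$.
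\end{proof}

The theorem can also be read as a lower bound on the number of cells needed for a given period.

\begin{corollary}
\label{cor:complexity}
For each $d\ge2$ there is $c_d>0$ such that every sequence of least period $N\ge16$ which takes at most $d$ values in a finite field of characteristic greater than $d$ has linear complexity at least
\[
c_d\,\frac{(\log N)^2}{(\log\log N)^4}.
\]
In particular this holds, with an absolute constant, for sequences of zeros and ones over every finite field of odd characteristic.
\end{corollary}
\begin{proof}
Let $n$ be the larger of $2$ and the linear complexity. It is enough to bound $n$ from below. If $n>(\log N)^2$ there is nothing to prove. Otherwise $\log n\le2\log\log N$, and theorem \ref{thm:main} gives $\log N\le4C_d\sqrt n\,(\log\log N)^2$.
\end{proof}

\begin{remark}
The condition $d<p$ cannot be relaxed, since a maximum length sequence over $\fp$ takes at most $p$ values and has period $p^n-1$. It is also not enough that a value be rare. Take a maximum length sequence of order $m$, insert $h-1$ zeros after each term, and add $1$ to every term. The result has linear complexity at most $hm+1$ and period at least $p^m-1$, while at most a fraction $1/h$ of its terms are zero.
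\end{remark}

\subsection{PFSRs over prime fields}
We can now complete the proof of \eqref{eq:answer}.

\begin{theorem}
\label{thm:prime}
For every odd prime $p$ and every $n\ge2$,
\[
\tfrac12\big(p^{\lfloor\sqrt{2n}\rfloor-1}-1\big)\le N_p(n)\le\exp\big(C_{p-1}\sqrt n\,\log^2n\big).
\]
\end{theorem}
\begin{proof}
By proposition \ref{prop:reduction} we may consider zero-free sequences. These take at most $p-1$ values, so the upper bound is theorem \ref{thm:main}. For the lower bound use proposition \ref{prop:square} with $m=\lfloor\sqrt{2n}\rfloor-1$, for which $m(m+1)\le2n-\sqrt{2n}\le2n-2$.
\end{proof}

\begin{corollary}
\label{cor:orbits}
For every prime $p$ there is a constant $C$ such that, for $n\ge2$, every orbit of a non-singular PFSR \eqref{eq:fib} or \eqref{eq:gal} over $\fp$ has length at most $p^n\exp(C\sqrt n\log^2n)$. This holds both for the slave state and for the combined state. Some non-singular Galois type PFSR has an orbit of length $p^n-1$. Hence the longest orbit for the Galois type has length $p^{(1+o(1))n}$.
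\end{corollary}
\begin{proof}
After $N$ steps the master returns to its initial state and the slave state is multiplied by the invertible monodromy matrix $\Phi=A(N-1)\cdots A(0)$. An orbit of $\Phi$ has at most $p^n-1$ points. So the combined state has period at most $N(p^n-1)$, and the period of the slave state divides it. Now use theorem \ref{thm:prime}, or $N_2(n)=1$.

Cohen \cite{Cohen} proved that for $n\ge2$ there is a primitive polynomial of degree $n$ over any finite field with any prescribed non-zero trace. Let $t^n-a_1t^{n-1}-\dots-a_n$ be primitive with $a_1=1$. Put $a_{n+1}=0$ and $\alpha_i=a_i-a_{i+1}$. Then $(a_1,\dots,a_n)$ is a fixed point of the master in \eqref{eq:gal}, and the slave is a linear FSR with this primitive characteristic polynomial.
\end{proof}

\begin{remark}
The numerical examples in \cite{AS} fix the coefficient which determines $\det A(k)$ at the value $1$, and let a shorter master supply the others. Such registers are not of the form \eqref{eq:fib} or \eqref{eq:gal}, and our upper bounds do not apply to them. Nor do they apply to a nonlinear master, which \cite{AS} allows for the Fibonacci type. Corollary \ref{cor:orbits} shows that over a fixed prime field some change of this kind is necessary if a non-singular PFSR is to have orbits of length $p^{(1+\varepsilon)n}$ for fixed $\varepsilon>0$ and large $n$.
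\end{remark}

\begin{remark}
The algorithms of \cite{AS} start from the list $A(0),\dots,A(N-1)$. For a non-singular PFSR \eqref{eq:fib} or \eqref{eq:gal} over a fixed prime field, theorem \ref{thm:prime} shows that this list, and hence $\Phi$, can be computed from the coefficients and initial state of the master in time $\exp(O(\sqrt n\log^2n))$.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}
We illustrate the two constructions of section \ref{sec:nonsing} by Fibonacci type masters.

\subsection{A master over $\ff_3$}
The recurrence $v_{k+3}=v_{k+1}+2v_k$ with initial terms $0,0,1$ gives the maximum length sequence
\[
0,0,1,0,1,2,1,1,2,0,1,1,1,\dots\qquad\text{with } v_{k+13}=-v_k .
\]
The non-square of $\ff_3$ is $2$. The sequence $u_k=v_k^2-2$ has least period $13$, and one period is
\[
1,1,2,1,2,2,2,2,2,1,2,2,2 .
\]
It is annihilated by $(t-1)(t^3+t^2+2)(t^3+t^2+t+2)$, that is,
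\[
u_{k+7}=-u_{k+6}+u_{k+3}-u_{k+2}+u_{k+1}+u_k .
\]
The master with this feedback and initial state $[1,1,2,1,2,2,2]^T$ gives a non-singular PFSR with $n=7$ and $N=13$.

\subsection{A master over $\ff_4$}
Let $\theta^2+\theta+1=0$. In the construction of theorem \ref{thm:nonprime}, $b_k=v_k^2+v_k$ is a binary maximum length sequence of order $2m$. For $m=3$ we may take $b_{k+6}=b_{k+1}+b_k$. Then $u_k=b_k+\theta$ takes only the values $\theta$ and $\theta^2$. It is annihilated by $(t+1)(t^6+t+1)$, that is,
\[
u_{k+7}=u_{k+6}+u_{k+2}+u_k .
\]
This gives a non-singular PFSR with $n=7$ and $N=63$. The sequence takes two values in characteristic two, so theorem \ref{thm:main} does not apply to it.

\section{Conclusion}
When a linear master supplies all the feedback coefficients of the slave, the non-singularity assumed in the Floquet theory of \cite{AS} limits the period of the master. Over a fixed field which is not prime, the longest possible period has order $q^{n/2}$. Over a fixed field of odd prime order it is $\exp(n^{1/2+o(1)})$, so the $n$ cells of the master do not increase the exponential growth rate of the orbit lengths beyond that of a single linear FSR. The reason is a general bound on linear recurring sequences which take fewer values than the characteristic.

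Two questions are left open. The bounds for $\log N_p(n)$ in theorem \ref{thm:prime} differ by a factor of order $\log^2n$, and we do not know whether $\log N_p(n)=O(\sqrt n)$. Also, any subset of $\fq$ which contains an affine line over $\fp$ carries sequences whose period is exponential in their linear complexity. Theorem \ref{thm:main} excludes such sequences for subsets with fewer than $p$ elements, and it would be interesting to know whether they are excluded for every subset which contains no such line.

\begin{thebibliography}{99}
\bibitem{AS} R. Anantharaman and V. Sule, ``Analysis of periodic feedback shift registers,'' arXiv:1904.11794, 2019.
\bibitem{Hall} M. Hall, ``Equidistribution of residues in sequences,'' \emph{Duke Mathematical Journal}, vol. 4, pp. 691--695, 1938.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.
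\bibitem{BC} J. Bourgain and M.-C. Chang, ``A Gauss sum estimate in arbitrary finite fields,'' \emph{Comptes Rendus Math\'ematique}, vol. 342, pp. 643--646, 2006.
\bibitem{Bedert} B. Bedert, ``On unique sums in Abelian groups,'' arXiv:2303.15134, 2023.
\bibitem{CY} J.-L. Cao and Y. Yuan, ``A second-logarithm lower bound for sets with no unique sums,'' arXiv:2608.06728, 2026.
\bibitem{HY} J. Hou and K. Yang, ``A near-quadratic lower bound for sets with no unique sums,'' arXiv:2610.09349, 2026.
\bibitem{RRT} ``Random repair trees and the least size of a set with no unique sums,'' preprint, arXiv:2612.42742.
\bibitem{TWXZ} H. Y. Tsang, C. H. Wong, N. Xie and S. Zhang, ``Fourier sparsity, spectral norm, and the log-rank conjecture,'' in \emph{Proceedings of the 54th IEEE Symposium on Foundations of Computer Science}, pp. 658--667, 2013.
\bibitem{Sanyal} S. Sanyal, ``Fourier sparsity and dimension,'' \emph{Theory of Computing}, vol. 15, no. 11, pp. 1--13, 2019.
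\bibitem{MS} N. S. Mande and S. Sanyal, ``On parity decision trees for Fourier-sparse Boolean functions,'' arXiv:2008.00266, 2020.
\bibitem{Queyranne} M. Queyranne, ``Minimizing symmetric submodular functions,'' \emph{Mathematical Programming}, vol. 82, pp. 3--12, 1998.
\bibitem{Cohen} S. D. Cohen, ``Primitive elements and polynomials with arbitrary trace,'' \emph{Discrete Mathematics}, vol. 83, pp. 1--7, 1990.
\end{thebibliography}

\end{document}
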